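# Weakly Supervised AUC Optimization: A Label-Difference Proof of the Unified Formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weak supervision often provides two mixtures of the positive and negative classes instead of the classes themselves. The main theorem of the WSAUC framework of Xie et al. states that the AUC risk between the mixtures is an increasing affine function of the true AUC risk. We prove this theorem from one observation: given the hidden labels $y,y'\in\{0,1\}$ of a pair, its expected loss is an affine function of $y-y'$. Taking the mean gives the result, with no expansion into products of mixing proportions and no cancellation. The proof covers every symmetric loss and applies unchanged to dependent labels. We also determine exactly when the identity holds if tied scores are not penalized.

**Index Terms:** AUC optimization, weakly supervised learning, mutual contamination, symmetric loss.

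## 1 Introduction

The area under the ROC curve (AUC) measures how often a model scores a positive instance above a negative one [1]. In weakly supervised learning, pure samples of the two classes may be unavailable. Noisy labels, unlabeled data and bag labels all lead to samples in which the classes are mixed.

Xie, Liu, He, Li and Zhou [2] treat these scenarios in one framework, WSAUC. Its central result [2, Theorem 1] concerns two mixtures with positive proportions $\theta_A>\theta_B$. Their AUC risk $R_{AB}$ is related to the true risk $R_{PN}$ by

$$R_{AB}=aR_{PN}+\frac{1-a}{2},\qquad a=\theta_A-\theta_B. \tag{1}$$

The true risk can therefore be minimized without knowing either proportion.

Although (1) is linear in the proportions, its usual proof passes through quadratic expressions. It expands the risk into four terms weighted by products of proportions, and then checks that the products cancel.

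In this work, we establish the linearity at the level of the hidden labels, before any averaging. The proportions then enter only once, as the means of two labels. The proof is a few lines long and cites no other result.

Section 2 reviews earlier proofs, and Section 3 fixes notation. Section 4 contains the proof and its specializations. Section 5 treats ties and excess risk, and Section 6 concludes.

## 2 Related Work

Identity (1) predates WSAUC. In the mutual contamination model [3], Menon et al. [4] obtain it by way of the analogous identity for the balanced error rate. Jain et al. [5] integrate along the ROC curve, which produces four integrals, one of them evaluated by parts. Baranovski [6] expresses $\mathrm{AUC}-\frac12$ as an average of $\mathrm{TPR}-\mathrm{FPR}$ over thresholds drawn from a mixture of the score distributions. This also leads to (1), once the average is shown not to depend on the mixture.

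The closest proofs work directly with pairs. Charoenphakdee et al. [7] decompose the contaminated risk of a general loss into a multiple of the clean risk and three remainder terms, which are constant for symmetric losses. Xie et al. [2] use the four-term expansion described above. We take from these works the symmetry condition and the idea of exchanging the two members of a pair. The semi-supervised identity in Section 4.2 is due to Xie and Li [8] for clean labels and to [2] for noisy labels.

Our other ingredients also have precedents. Clémençon et al. [9] formulate ranking through the difference of two labels. Scott and Zhang [10] condition on hidden labels to analyze the balanced error on dependent bags. Our contribution is only the short derivation of (1) from these ideas. We have not seen it in print, although so elementary an argument may be folklore.

## 3 Preliminary

Let $p_1$ and $p_0$ be the distributions of the positive and negative classes. Fix a measurable score $f$ and a loss $\ell$. For distributions $p$ and $q$, put

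$$R(p,q)=\mathbb E\,\ell\big(f(x)-f(x')\big),\qquad x\sim p,\ x'\sim q\ \text{ independent}.$$

We assume these expectations are finite, which is automatic for bounded losses. The true risk is $R_{PN}=R(p_1,p_0)$. The contaminated risk is $R_{AB}=R(p_A,p_B)$, where

$$p_A=\theta_Ap_1+(1-\theta_A)p_0,\qquad p_B=\theta_Bp_1+(1-\theta_B)p_0.$$

For samples of sizes $n_A$ and $n_B$, the empirical risk $\hat R_{AB}$ is the mean loss over all $n_An_B$ pairs.

A loss is *symmetric* if

$$\ell(z)+\ell(-z)=1\quad\text{for all }z. \tag{2}$$

The AUC risk corresponds to the symmetric loss $\mathbb I[z<0]+\frac12\mathbb I[z=0]$. The sigmoid and ramp losses are symmetric too.

The zero-one loss is written as $\mathbb I[z<0]$ in [2], whose proof tacitly disregards ties. Some convention on ties is necessary, since for that loss a constant score has $R_{AB}=R_{PN}=0$, contradicting (1) when $a<1$. Proposition 4 covers every case in which (1) is true for that loss.

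## 4 The Unified View through Hidden Labels

### 4.1 The Unified Formulation

**Theorem 1 (unified formulation).** *For every symmetric loss, every score $f$ and all $\theta_A,\theta_B\in[0,1]$,*

$$R_{AB}-\tfrac12=(\theta_A-\theta_B)\big(R_{PN}-\tfrac12\big).$$

*Equivalently, (1) holds.*

*Proof.* For $u,v\in\{0,1\}$, let $d(u,v)=R(p_u,p_v)-\frac12$. Exchanging the two instances and using (2) gives $d(u,v)=-d(v,u)$. Hence

$$d(u,v)=(u-v)\,d(1,0), \tag{3}$$

since both sides are antisymmetric on $\{0,1\}^2$ and agree at $(1,0)$. A draw from a mixture consists of a label followed by an instance of that class. The labels $y,y'$ of independent draws from $p_A,p_B$ have means $\theta_A,\theta_B$, so

$$R_{AB}-\tfrac12=\mathbb E\,d(y,y')=(\theta_A-\theta_B)\,d(1,0).\qquad\blacksquare$$

For comparison, the proof in [2] uses the same exchange symmetry, but it also computes the probabilities of all four label pairs. It then has to reduce the slope and the intercept,

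$$\theta_A(1-\theta_B)-(1-\theta_A)\theta_B\quad\text{and}\quad(1-\theta_A)\theta_B+\tfrac12\big[\theta_A\theta_B+(1-\theta_A)(1-\theta_B)\big].$$

Equation (3) removes both the expansion and the reductions, because the mean of $y-y'$ does not involve the joint distribution of the labels.

**Corollary 2 (consistency).** *If $\ell$ is symmetric and $a>0$, then $R_{AB}$ and $R_{PN}$ have the same minimizers over any class of scores.*

*Proof.* For any two scores, $R_{AB}(f)-R_{AB}(g)=a\,[R_{PN}(f)-R_{PN}(g)]$. ∎

Since the joint distribution of the labels plays no role, the same argument gives more.

**Corollary 3 (dependent labels).** *Let $\ell$ be symmetric, and let the hidden labels of the two samples have any joint distribution. Suppose that, given all labels, the instances are independent and follow their class distributions. Then*

$$\mathbb E\big[\hat R_{AB}\mid\text{labels}\big]=\hat aR_{PN}+\frac{1-\hat a}{2},$$

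*where $\hat a$ is the fraction of positives in the first sample minus the fraction in the second.*

*Proof.* Average (3) over all pairs. The average of the label differences is $\hat a$. ∎

### 4.2 Specialization to Common Cases

The two-set scenarios of [2] follow by substitution. Below, $\eta_P$ and $\eta_N$ are the fractions of wrong-class instances in the nominally positive and negative sets, and $\pi_P$ is the positive class prior.

| Setting | $\theta_A$ | $\theta_B$ | Slope $a$ | Bias $(1-a)/2$ |
|---|---|---|---|---|
| Supervised | $1$ | $0$ | $1$ | $0$ |
| Noisy label | $1-\eta_P$ | $\eta_N$ | $1-\eta_P-\eta_N$ | $(\eta_P+\eta_N)/2$ |
| Positive-unlabeled | $1$ | $\pi_P$ | $1-\pi_P$ | $\pi_P/2$ |
| Multi-instance | $1-\eta_P$ | $0$ | $1-\eta_P$ | $\eta_P/2$ |

In multi-instance learning, each positive bag must contain a positive instance, which generally makes its labels dependent. Corollary 3 allows this dependence.

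In the semi-supervised scenarios there is a third mixture $p_U$, with proportion $\pi_P$. Since $(\theta_A-\pi_P)+(\pi_P-\theta_B)=a$, Theorem 1 gives $R_{AU}+R_{UB}-\frac12=R_{AB}$. Thus, for every weight $\gamma$,

$$\gamma R_{AB}+(1-\gamma)\big(R_{AU}+R_{UB}-\tfrac12\big)=aR_{PN}+\frac{1-a}{2}. \tag{4}$$

Clean labels give $a=1$, and noisy labels give $a=1-\eta_P-\eta_N$.

## 5 Theoretical Analyses

The proof of Theorem 1 is complete and uses nothing from this section. Here we treat the strict zero-one loss and record the consequence for empirical risk minimization.

### 5.1 Unpenalized Ties

**Proposition 4.** *Let $\ell(z)=\mathbb I[z<0]$ and $\theta_A>\theta_B$. Let $x,x'$ be independent draws from $p_A,p_B$, with hidden labels $y,y'$. Then (1) holds if and only if*

$$\Pr\big[y=y'\text{ and }f(x)=f(x')\big]=0.$$

*In particular, it holds whenever the scores have no atoms.*

*Proof.* Define $d$ as in Theorem 1, and let $t(u,v)$ be the probability that independent draws from $p_u,p_v$ have equal scores. Exchanging the instances now gives $d(u,v)+d(v,u)=-t(u,v)$. The error in (3), namely $e(u,v)=(u-v)d(1,0)-d(u,v)$, therefore satisfies

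$$e(1,0)=0,\qquad e(u,u)=\tfrac12t(u,u),\qquad e(0,1)=t(0,1).$$

Identity (1) says that $\mathbb E\,e(y,y')=0$. As $e\ge0$, this forces the stated condition.

Conversely, under that condition only the label pair $(0,1)$ can contribute. If it has positive probability, then $\theta_A>\theta_B>0$, so $(1,1)$ has positive probability too, and $t(1,1)=0$. The score then has no atoms under $p_1$, whence $t(0,1)=0$. ∎

### 5.2 Excess Risk

Let $K$ be a kernel whose feature map satisfies $\|\phi(x)\|\le C_x$, and let $\mathcal F_K=\{K(w,\cdot):\|\phi(w)\|\le C_w\}$. The two samples are independent and i.i.d. from $p_A$ and $p_B$. Suprema are assumed measurable.

We use one symmetric loss for both training and evaluation. This differs from the excess risk bounds printed in [2], which train with a general surrogate and evaluate with the zero-one loss. Two examples with $K(w,x)=wx$ and $|w|\le1$ show why a restriction is needed.

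- **Different losses.** Take clean labels, negatives at $0$, and positives at $1$ or $-4$ with probabilities $\frac34$ and $\frac14$. Train with $\ell(z)=5-z$ on $[-4,4]$. The empirical minimizer is $w=-1$ with probability tending to one. Its zero-one risk is $\frac34$, whereas $w=1$ has risk $\frac14$.
- **One nonsymmetric loss.** Take positives at $1$, negatives at $0$, $(\theta_A,\theta_B)=(\frac34,\frac14)$ and $\ell(z)=(1-z)^2$. Then $R_{AB}$ is minimized at $w=\frac45$ and $R_{PN}$ at $w=1$.

The argument below is standard, and we claim no simplification for it. It uses two published facts.

**(a) Symmetrization and contraction** [11, Ch. 26]. For i.i.d. $z_1,\dots,z_m$, independent uniform signs $\sigma_i$, a uniformly bounded class of real functions $h$, and an $L$-Lipschitz $\ell$,

$$\mathbb E\sup_h\Big[\mathbb E\,\ell(h(z_1))-\frac1m\sum_i\ell(h(z_i))\Big]\le\frac{2L}{m}\,\mathbb E\sup_h\sum_i\sigma_ih(z_i).$$

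**(b) Bounded differences** [12]. Suppose a function $Z$ of independent variables changes by at most $c_i$ when its $i$th variable changes. Then $Z\le\mathbb EZ+\sqrt{\frac12\ln(1/\delta)\sum_ic_i^2}$ with probability at least $1-\delta$.

**Theorem 5 (excess risk).** *Let $a>0$, and let $\ell$ be symmetric, $L$-Lipschitz and $[0,1]$-valued. Let $\hat f$ minimize $\hat R_{AB}$ and $f^*$ minimize $R_{PN}$ over $\mathcal F_K$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$R_{PN}(\hat f)-R_{PN}(f^*)\le\frac{H(\delta)}{a}\,\rho_{AB},$$

*where $H(\delta)=4LC_wC_x+\sqrt{2\ln(1/\delta)}$ and $\rho_{AB}=\sqrt{1/n_A+1/n_B}$.*

*Proof.* Put $G=R_{AB}-\hat R_{AB}$ and $Z_{AB}=\sup_{f\in\mathcal F_K}G(f)-G(f^*)$. By Theorem 1 and the minimality of $\hat f$,

$$a\,[R_{PN}(\hat f)-R_{PN}(f^*)]=R_{AB}(\hat f)-R_{AB}(f^*)\le Z_{AB}.$$

Let $m=\min(n_A,n_B)$. Following Hoeffding [13], write $\hat R_{AB}$ as the average, over all matchings of size $m$ between the samples, of the mean loss on the matching. Each matching consists of $m$ i.i.d. pairs. Since $\mathbb E\,G(f^*)=0$, convexity of the supremum, (a) and Cauchy–Schwarz give

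$$\mathbb EZ_{AB}\le\frac{2LC_w}{m}\,\mathbb E\Big\|\sum_{i=1}^m\sigma_i\big(\phi(x_i)-\phi(x_i')\big)\Big\|\le\frac{4LC_wC_x}{\sqrt m}\le4LC_wC_x\,\rho_{AB}.$$

Replacing one instance changes $Z_{AB}$ by at most $2/n_A$ or $2/n_B$, according to its sample. Apply (b) with $\sum_ic_i^2=4\rho_{AB}^2$. ∎

Now add an independent i.i.d. sample from $p_U$, and minimize the empirical version of (4) with $\gamma\in[0,1]$. The same first step bounds $a$ times the excess risk by $\gamma Z_{AB}+(1-\gamma)(Z_{AU}+Z_{UB})$. By a union bound, with probability at least $1-\delta$ the excess risk is at most

$$\frac{H(\delta/3)}{a}\big[\gamma\rho_{AB}+(1-\gamma)(\rho_{AU}+\rho_{UB})\big].$$

## 6 Conclusion and Future Work

We have reduced the unified formulation of weakly supervised AUC optimization to two facts:

1. An antisymmetric function of two binary labels is a multiple of their difference.
2. The mean of that difference is $\theta_A-\theta_B$.

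The first fact is special to two classes. If three classes have constant scores $1,2,3$, the centered AUC risks satisfy $d(3,2)=d(2,1)=d(3,1)=-\frac12$, so $d(u,v)$ is not of the form $g(u)-g(v)$. It remains to be seen which multi-class contamination models admit an equally short treatment.
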